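# The Entropy Threshold for Undetectable Watermarks from Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shang recently constructed an undetectable watermark whose noise is generated by a probabilistic automaton, assuming that sparse parities with noise are hard to learn. Their theorem needs more than 0.81 bits of entropy per binary token and gives no robustness. Under the same assumption, we handle every positive constant entropy rate, and the watermark survives a constant rate of adversarial substitutions together with a small rate of insertions and deletions. If parities of every superconstant sparsity are hard, any entropy rate $\lambda^{-o(1)}$ suffices, where $\lambda$ is the security parameter. We prove unconditionally that this is optimal: no polynomial-size automaton works at rate $\lambda^{-c}$ for a constant $c>0$. Under a stronger form of the assumption, the scheme tolerates any vanishing rate of insertions and deletions at constant entropy.

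## 1 Introduction

A watermark lets the holder of a secret key recognize the output of a language model (LM). It is *undetectable* if no efficient observer without the key can tell the watermarked model from the original (Christ et al., 2024). A useful watermark must also work on text of low entropy and survive editing.

Wang & Shang (2025) proposed drawing the sampling noise from a *probabilistic automaton* (PA) that never reads the text. Their main theorem gives an undetectable scheme of this kind from sparse learning parity with noise (LPN), with dimension $\lambda$, sparsity $\log\lambda$ and noise rate $q$. It has three restrictions. (1) The entropy rate must exceed $h(1/(4-4q))$, where $h$ is the binary entropy function. This is about $0.954$ at their choice $q=1/3$ and is always above $0.811$. (2) The text must have length $\Omega(\lambda^{3+c}\log\lambda)$. (3) No edits are covered. Their edit-robust automaton is a separate scheme with no undetectability guarantee.

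We improve all three points and determine how little entropy an automaton can work with.

- **Any constant entropy, with robustness.** Under their assumption, one polynomial-size PA is undetectable, works at any given constant entropy rate, and withstands adversarial edits (Theorem 1 and Corollary 3).
- **Shorter texts.** At their dimension, their entropy bound and $q=1/3$, length $\lambda^{1.84}$ suffices (Theorem 4).
- **The exact threshold.** Every entropy rate $\lambda^{-o(1)}$ is attainable if sparse LPN is hard at every superconstant sparsity. No rate $\lambda^{-\Omega(1)}$ is attainable under any assumption (Theorem 5).
- **Higher edit rates.** At constant entropy, a strong form of sparse LPN gives any $o(1)$ rate of insertions and deletions. Near-exponential hardness of ordinary LPN gives any rate $(\log\lambda)^{-\omega(1)}$.

Our attacker sees one response and has unlimited time, but does not know the key. For automata, the last restriction is necessary (Proposition 6).

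## 2 Related work

**Watermarking of language models.** We use the exponential minimum decoder of Aaronson (2022) and Kuditipudi et al. (2024), and a version of the latter's watermark potential. Christ et al. (2024) allow polynomially small entropy rates, but their generator hashes the text and their detector needs an unedited block. Theorem 5 separates automata from such schemes. Christ & Gunn (2024) obtain robustness to substitutions at constant entropy rate through pseudorandom codes. Mazor et al. (2026) make the required entropy per token a constant independent of the vocabulary. For deletions they need a heuristic assumption on the model or a stronger code.

**Probabilistic automata.** The automaton for noisy parities is due to Kearns et al. (1994), and Wang & Shang (2025) brought it to watermarking. Our lower bound controls low Fourier degrees by pseudorandomness and high degrees by noise. This is a familiar template (see Hsieh et al., 2026). The additional step is to show that, for an automaton, the low degrees bound the mass at all higher degrees. Proposition 6 uses the bound on the information carried by a hidden state that underlies Sharan et al. (2018).

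**Edit distance and error correction.** Golowich & Moitra (2024) tolerate a constant edit rate over polynomial-size vocabularies. Christ et al. (2025) do so over binary vocabularies at constant entropy, even against attackers who know the key, under their permuted codes conjecture. That robustness is stronger than ours, and by Proposition 6 no polynomial-size PA has it. From LPN, Huang et al. (2026) obtain binary pseudorandom codes for polynomially small edit rates. Wang et al. (2026) reach every $o(1)$ total edit rate from one-way functions. This does not cover the nearly one-half rate of substitutions that a low-entropy model causes in an embedded codeword. We borrow from these works the use of independent keys for successive blocks, the scan over substrings, and the enumeration of a few edits inside a short block. Our detector also uses a form of defensive forecasting (Vovk et al., 2005).

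## 3 Preliminaries

Like Wang and Shang, we work with binary tokens, which we write as $\pm1$. Logarithms are to base two. For a vector $u$, let $\bar u$ be the mean of its entries and let $\chi_S(u)=\prod_{i\in S}u_i$. The coordinatewise product is $u\circ v$. Densities on a cube are relative to the uniform distribution. Parameters are efficiently computable functions of $\lambda$, and $\lambda$ is taken sufficiently large. Responses have length $L\le\mathrm{poly}(\lambda)$, after padding with deterministic tokens if necessary.

**Definition 1 (Entropy rate and potential).** Let $p_i$ be the probability that the model assigns to $y_i=+1$, given the prompt and the tokens generated so far. Put $a_i=2\min(p_i,1-p_i)$. The *entropy rate* of an interval of the response is the average of $h(p_i)$ over it. Its *potential* is the average of $a_i$.

By concavity, entropy rate at least $h(\alpha/2)$ implies potential at least $\alpha$. Since $h(\alpha/2)\le\sqrt{2\alpha}$, entropy rate $H$ implies potential at least $H^2/2$. We read the infimum in Wang and Shang's entropy bound as ranging over all responses.

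**Definition 2 (PA scheme).** The key specifies a finite Markov chain, restarted for each response. Each transition emits a symbol naming a distribution, from which the noise $\xi_i$ is drawn. The token is $y_i=\Gamma(\xi_i,p_i)$, where the decoder $\Gamma$ never returns a token of probability zero. The detector receives only the key and a string. The scheme is *efficient* if it has $\mathrm{poly}(\lambda)$ states and all its algorithms run in polynomial time.

**Definition 3 (Undetectability and soundness).** A scheme is *undetectable* if no polynomial-time adversary, adaptively choosing efficient models and prompts, distinguishes watermarked from ordinary responses with non-negligible advantage. It is *sound* if each fixed string of polynomial length is accepted with negligible probability over the key.

A hybrid argument over the queries shows that this notion of undetectability is equivalent to the chosen-prompt game of Wang and Shang.

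**Definition 4 (Robustness).** Consider any model, any prompt, and any randomized map $y\mapsto y'$, all independent of the key and not necessarily efficient. Call $(y,y')$ *admissible* if there is an interval $I$ such that

1. $|I|\ge n_*$ and $I$ has potential at least $\alpha$;
2. some substring of $y'$ arises from $y_I$ by at most $\gamma|I|$ edits, of which at most $\delta|I|$ are insertions or deletions.

The scheme is *$(\alpha,\gamma,\delta,n_*)$-robust* if the probability that $(y,y')$ is admissible and $y'$ is rejected is always negligible.

This allows cropping and pasting into other text. The case $y'=y$ is completeness.

**Definition 5 (Noisy parities).** In $\mathsf{LSPN}(N,k,\beta)$, the secret is a uniform $k$-subset $S\subseteq[N]$. An example is a uniform $x\in\{\pm1\}^N$ with a $\pm1$ label of conditional mean $\beta\chi_S(x)$. The problem is *hard* if every $\mathrm{poly}(\lambda)$-time algorithm with access to examples finds $S$ with negligible probability.

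In $\mathsf{LPN}(d,N,\rho)$, the matrix $G\in\mathbb F_2^{N\times d}$ and the secret $s\in\mathbb F_2^d$ are uniform, and $e_1,\dots,e_N$ are independent signs of mean $\rho$. The problem is *hard* if, given $G$, the vector $((-1)^{\langle G_i,s\rangle}e_i)_{i\le N}$ is indistinguishable from uniform in time $\mathrm{poly}(\lambda)$.

We consider the following assumptions separately.

- **(A1)** $\mathsf{LSPN}(\lambda,\lceil\log\lambda\rceil,1-2q)$ is hard for some constant $q\in(0,1/2)$.
- **(A2)** $\mathsf{LSPN}(\lambda,k,1/2)$ is hard whenever $k\to\infty$ and $k=O(\log\lambda)$.
- **(A3)** $\mathsf{LSPN}(N,k,1/\lambda)$ is hard whenever $N\le\mathrm{poly}(\lambda)$, $k=O(\log\lambda)$ and $\binom Nk=\lambda^{\omega(1)}$.
- **(A4)** For some constants $\rho\in(0,1)$ and $c_0>0$, circuits of size $2^{c_0d/\log d}$ have advantage at most $2^{-c_0d/\log d}$ against LPN in dimension $d$.

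(A1) is the assumption of Wang and Shang, read for uniform examples as in their proof. The known algorithms for (A2) take time $\lambda^{\Omega(k)}$ (Valiant, 2015). (A3) extends it to small dimensions, at a much higher noise level. (A4) says that the algorithm of Blum et al. (2003) is optimal up to a constant in the exponent; compare Bangachev et al. (2024). Adding label noise preserves hardness, so we always take $\beta\le1/2$.

## 4 Constructing robust watermarks through probabilistic automata

Fix parameters $N,k,\beta$, a potential $\alpha\in(0,1/2]$, and an integer $1\le b\le N$. A *frame* consists of $\ell=4N$ tokens. Let $\Pi$ be the set of strictly increasing partial maps from $[\ell]$ to $[\ell+b]$ that are undefined on at most $b$ points. These maps describe up to $b$ insertions and deletions in a frame. A map is determined by the complements of its domain and range, so $|\Pi|\le(e\ell/b)^{3b}$. Set

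$$
X=\left\lceil\max\left\{\log^2\lambda,\ 2\ell|\Pi|^2,\ \frac{128}{\beta\alpha(\alpha/16)^{4k}}\right\}\right\rceil,\qquad m=X^{20},\quad R=X^{13},\quad \eta=X^{-17}. \tag{1}
$$

An *epoch* consists of $m$ frames, or $n=m\ell$ tokens.

### 4.1 The automaton

For an even integer $\kappa$, define a distribution $\mathcal S_\kappa$ as follows. Draw $\kappa$ independent uniform positions in $[\ell]$, let $S$ be the set of positions drawn an odd number of times, and condition on $|S|>k$. Unless stated otherwise, $\kappa=4k$ and $\mathbb E_S$ refers to this distribution.

For a sign $\sigma$, let $P_{S,\sigma}$ be the distribution on $\{\pm1\}^\ell$ with density $1+\beta\sigma\chi_S$. An automaton samples it by remembering the product of the signs emitted so far in $S$. It emits fair signs everywhere except at $\max S$, where the mean is $\beta\sigma$ times that product.

**Algorithm 1 (Generation).**

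1. For each epoch, the key holds $R$ pairs $(S_r,\sigma_r)$, with $S_r\sim\mathcal S_\kappa$ and $\sigma_r$ a fair sign. All of these are independent.
2. At the start of each frame, choose a fresh uniform $r\in[R]$. Emit $\ell$ signs $z_i$ according to $P_{S_r,\sigma_r}$.
3. The sign $z_i$ names the uniform distribution on $\{(\mu_+,\mu_-)\in[0,1]^2:\mu_{z_i}>\mu_{-z_i}\}$. Draw $\xi_i$ from it, and output $y_i=+1$ exactly when $(-\ln\mu_+)/p_i<(-\ln\mu_-)/(1-p_i)$.

The state is the position, the index $r$ and one sign, so there are $O(RL)$ states. The two noise distributions also have small subordinate automata, as in Wang and Shang's framework: interleave the digits of $\mu_+$ and $\mu_-$ and remember whether they have differed yet. Truncation to $\lambda$ digits causes negligible error, which we ignore.

Suppose $z_i$ is a fair sign independent of the past. Then $U=\ln\mu_+/(\ln\mu_++\ln\mu_-)$ is uniform on $[0,1]$. We have $z_i=+1$ when $U<1/2$, and $y_i=+1$ when $U<p_i$. Hence $y_i$ has the model's distribution, and

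$$
\mathbb E[z_iy_i\mid\text{past}]=a_i. \tag{2}
$$

### 4.2 The detector

Let $v$ be a sequence over $\{0,\pm1\}$, extended by zeros. For $0\le j<2n$ and $\pi\in\Pi$, the *view* $v^{j,\pi}\in\{0,\pm1\}^\ell$ has $i$-th entry $v_{j+\pi(i)}$, or $0$ if $\pi(i)$ is undefined. Define

$$
B_v(S)=\sum_{j,\pi}\chi_S(v^{j,\pi}),\qquad \mathcal E(v)=\mathbb E_S\,B_v(S)^2 .
$$

**Algorithm 2 (Detection).** For every substring $x$ of the input with $|x|\le2n$:

1. *Balance.* Start from $v=0$, and let $\mathbf e_i$ be the $i$-th unit vector. For $i=1,\dots,|x|$, put $s_i=+1$ if $\mathcal E(v+\mathbf e_i)\ge\mathcal E(v-\mathbf e_i)$ and $s_i=-1$ otherwise. Then set $v_i=(x_i-s_i)/2$.
2. *Score.* For the key of each epoch, compute
$$T(v)=\sum_{r=1}^R\Big(\eta\,\sigma_rB_v(S_r)-\tfrac12\eta^2B_v(S_r)^2\Big).$$

Accept if some score is at least $X$.

The design has three ingredients. First, $\kappa$ is even, so a wrong alignment makes essentially no negative contribution to the expected signal. The detector can therefore add up all alignments.

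Second, all frames in an epoch share a key, so the detector never needs to know the index of a frame. Since $R\ll m\ll R^2$, an epoch is long enough to test a known key and too short to learn an unknown one.

Third, repetitive text can make $B_v$ large for every $S$ and drown the signal. Balancing prevents this by erasing some tokens. Each $s_i$ depends only on earlier tokens, so half of the correlation (2) survives.

## 5 Expressiveness and limits of PA schemes

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Suppose $\mathsf{LSPN}(N,k,\beta)$ is hard and

$$
W:=N\,\beta^{-1}\alpha^{-k}(2N/b)^b\le\mathrm{poly}(\lambda).
$$

Then for every polynomial $L$, Algorithms 1 and 2 form an efficient, undetectable and sound PA scheme. It is $(\alpha,\gamma,\delta,n_*)$-robust with

$$
\gamma=\frac{c\,\alpha^3}{\log(1/\alpha)},\qquad \delta=\frac{c\,\alpha^2b}{N},\qquad n_*=X^{36}=(W\log\lambda)^{O(1)}.
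$$

The proof is in Appendix B. The theorem allows an inverse-polynomial bias $\beta$, which lets us start from ordinary LPN as well.

**Proposition 2.** For each constant $\rho\in(0,1)$ there is a constant $c_\rho\in(0,1/2)$ such that the following holds. Let $N\le\mathrm{poly}(\lambda)$, $k=O(\log\lambda)$, $d=\omega(\log\lambda)$ and $\binom Nk\ge4^d$. If $\mathsf{LPN}(d,N+1,\rho)$ is hard, then so is $\mathsf{LSPN}(N,k,c_\rho^k)$.

**Corollary 3.** Let $H\le1/2$. In each row below there is an efficient, undetectable and sound PA scheme that is robust on intervals of entropy rate at least $H$, with $\gamma=H^{O(1)}$.

| Assumption | Entropy rate $H$ | Insertion and deletion rate $\delta$ | Length $n_*$ |
|---|---|---|---|
| (A1) | any positive constant | $\lambda^{-\varepsilon}$, for any constant $\varepsilon>0$ | $\lambda^\varepsilon$ |
| (A2) | any $\lambda^{-o(1)}$ | $\lambda^{-2}$ | $\mathrm{poly}(\lambda)$ |
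| (A3) | any $\lambda^{-o(1)}$ | any $H^{\omega(1)}$ | $\mathrm{poly}(\lambda)$ |
| (A4) | any $\lambda^{-o(1/\log\log\lambda)}$ | any $H^{\omega(\log\log\lambda)}$ | $\mathrm{poly}(\lambda)$ |

The length $\lambda^\varepsilon$ in the first row comes from using the assumption in a smaller dimension. The next theorem improves the length with the dimension held at $\lambda$.

**Theorem 4.** Assume (A1), and fix constants $\alpha\in(0,1]$ and $\varepsilon>0$. For every polynomial $L\ge\lambda^{1+2\log(1/\alpha)+\varepsilon}$, there is an efficient, undetectable and sound PA scheme, based on dimension $N=\lambda$, that is complete for responses of potential at least $\alpha$.

Wang and Shang's entropy bound gives $\alpha=1/(2-2q)$. The exponent is then $3+2\log(1-q)+\varepsilon$. For small $\varepsilon$ this is below $3$ at every $q$, and below $1.84$ at $q=1/3$.

The remaining two results are unconditional.

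**Theorem 5.** Let $0<H\le1/16$. Consider a PA scheme with $M$ states and response length $L$. Suppose it accepts each fixed string with probability at most $0.1$. Suppose also that it accepts the watermarked response with probability at least $0.9$ for every model whose responses all have entropy rate at least $H$. Then the scheme can be distinguished with advantage at least $1/2$ in time

$$
(L+1)^{O\left(1+\log(2LM)/\log(1/H)\right)}.
$$

If the scheme is efficient and $H\le\lambda^{-c}$ infinitely often, this is a polynomial-time attack. Thus, under (A2), **efficient, undetectable, sound and complete PA schemes exist for entropy rate $H$ if and only if $H=\lambda^{-o(1)}$.** At small constant $H$, the theorem also shows that every efficient PA scheme has a quasipolynomial-time attack.

**Proposition 6.** Run an efficient, undetectable and sound PA scheme on the model that outputs fair coins. For every constant $\gamma>0$, with probability $1-o(1)$ some string within Hamming distance $\gamma L$ of the response is rejected.

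Wang and Shang's definition of robustness asks that the whole edit ball be accepted. Proposition 6 shows that no efficient, sound and undetectable PA scheme meets it at a constant rate. All proofs other than that of Theorem 1 are in Appendix C.

## 6 Conclusion

A single polynomial-size automaton can give undetectability, robustness to edits and detection at low entropy. Under (A2), its reach ends exactly at entropy rate $\lambda^{-o(1)}$. It remains open whether an automaton can tolerate a constant rate of insertions and deletions from an attacker without the key.

## A Limitations

The polynomials in Theorem 1 are large, and we make no practical claim. The maximum response length is fixed at key generation. Undetectability holds for any polynomial number of responses, but robustness is proved only against an attacker who sees one. The last three rows of Corollary 3 use assumptions beyond that of Wang and Shang.

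## B Undetectable and robust watermark construction

Throughout this appendix the hypotheses of Theorem 1 hold. Since $\alpha\le1/2$, we have $k=O(\log\lambda)$ and $X\le(W\log\lambda)^{O(1)}$. A learner can guess the secret, so hardness implies

$$
(eN/k)^k\ge\binom Nk=\lambda^{\omega(1)}.
$$

As $\alpha^{-k}\le\mathrm{poly}(\lambda)$, it follows that $N/k=\alpha^{-\omega(1)}$. In particular, $\ell\ge2048/\alpha^2$.

### B.1 Frames and balancing

The first step of the next lemma is the standard passage from learning to distinguishing (cf. Blum et al., 1993).

**Lemma 7.** Let $S\subseteq[\ell]$ have an efficiently samplable, permutation-invariant distribution with $k<|S|\le4k$, and let $\sigma$ be a fair sign. Polynomially many independent samples of $P_{S,\sigma}$ are indistinguishable from uniform.

*Proof.* We first show that LSPN examples are pseudorandom. Suppose a test $D$ distinguishes $Q$ examples with secret $S_0$ from uniform ones, with inverse-polynomial advantage $\varepsilon$. Choose $j\in[Q]$ uniformly. Fix true examples in the slots before $j$, uniform ones in the slots after $j$, and the coins of $D$. Let $g(x)=\frac12(D(x,+1)-D(x,-1))$, where the argument fills slot $j$.

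Telescoping over $j$ gives $|\mathbb E\,\hat g(S_0)|=\varepsilon/(\beta Q)$. So $|\hat g(S_0)|\ge\varepsilon/(2Q)$ with probability at least $\varepsilon/(2Q)$. Given queries to a $[-1,1]$-valued function, the Goldreich–Levin algorithm lists all Fourier coefficients of magnitude at least $\theta$, with probability at least $1/2$, in time $\mathrm{poly}(N,1/\theta)$. A random member of this list equals $S_0$ with inverse-polynomial probability, contradicting hardness.

Now sample, once, a size $s$ distributed as $|S|$, a sign $\sigma$ and a uniform permutation of $[\ell]$. Given an example $(x,t)$, draw a uniform $x'\in\{\pm1\}^{3N-1}$ and apply the permutation to

$$
\Big(x,\ \ \sigma t\prod_{i\le s-k-1}x'_i,\ \ x'\Big).
$$

Uniform examples give uniform frames. True examples give samples of $P_{S,\sigma}$ for one uniform set $S$ of size $s$. ∎

For $u\in[-1,1]^\ell$, write $K(u)=\mathbb E_S\,\chi_S(u)$.

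**Lemma 8.** Let $\pi_0$ be the probability that $|S|\le k$ before the conditioning in $\mathcal S_\kappa$. Then $K(u)\ge\bar u^{\kappa}-2\pi_0$ for all $u\in[-1,1]^\ell$. For $\kappa=4k$, $\pi_0$ is negligible.

*Proof.* Consider first the unconditioned distribution. For a sign vector $u$, $\chi_S(u)$ is the product of the $\kappa$ sampled entries, so its mean is $\bar u^\kappa$. For general $u$, round the entries independently to signs with the same means. Multilinearity and Jensen's inequality for an even power give the lower bound $\bar u^\kappa$. Conditioning changes the mean by at most $2\pi_0$.

If $t$ of the draws repeat an earlier draw, then $|S|\ge\kappa-2t$. For $\kappa=4k$, the event $|S|\le k$ thus needs at least $k$ repeats. Each draw is a repeat with conditional probability at most $k/N$. Hence $\pi_0\le2^{4k}(k/N)^k\le(16e)^k/\binom Nk$, which is negligible. ∎

**Lemma 9.** Balancing takes polynomial time, and $s_i$ depends only on $x_1,\dots,x_{i-1}$. Its output satisfies $\mathcal E(v)\le X^{22}$ and $|B_v(S)|\le X^{21}$ for all $S$.

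*Proof.* We have $\mathcal E(v)=\sum_{w,w'}K(w\circ w')$, summed over pairs of views. The distribution of $|S|$ is computed by dynamic programming over the draws. Given $|S|=s$, the mean of $\chi_S(u)$ is the $s$-th elementary symmetric polynomial of $u$ divided by $\binom\ell s$. So $\mathcal E$ is exactly computable in polynomial time. The claim about $s_i$ is immediate from the algorithm.

At step $i$, all entries from position $i$ onward are zero. Therefore $B_{v+t\mathbf e_i}(S)=B_v(S)+tD_i(S)$, where $D_i(S)$ collects the views with $j+\pi(\max S)=i$. There is at most one such $j$ for each $\pi$, so $|D_i|\le|\Pi|$. Now

$$
\mathcal E(v+t\mathbf e_i)=\mathcal E(v)+2t\,\mathbb E_S[B_vD_i]+t^2\,\mathbb E_SD_i^2 .
$$

The choice of $s_i$ ensures $s_i\,\mathbb E_S[B_vD_i]\ge0$, and $v_i\in\{0,-s_i\}$. So each step increases $\mathcal E$ by at most $|\Pi|^2$. At the end, both $\mathcal E(v)$ and $|B_v(S)|$ are at most $2n|\Pi|^2\le X^{21}$. ∎

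### B.2 A single epoch

Write $z^1,\dots,z^m$ for the frames of signs emitted in one epoch, and $z$ for their concatenation. Say that $v$ is *correlated with $z$* if, for at least $\alpha m/32$ frames $f$, some view $w$ of $v$ has $\overline{z^f\circ w}\ge\alpha/16$. Put $\gamma'=32\gamma/\alpha$ and $\delta'=32\delta/\alpha$.

**Lemma 10.** The following holds except with negligible probability. Suppose the epoch has potential at least $\alpha/2$. Let $x$ be any string obtained from its text by at most $\gamma'n$ edits, of which at most $\delta'n$ are insertions or deletions. Then the balanced version $v$ of $x$ is correlated with $z$.

*Proof.* Condition on the key and on everything before the epoch. We first analyze the experiment in which $z$ is uniform.

An edit script is a word over the five operations keep, flip, delete, insert $+1$ and insert $-1$. Padding scripts to length $2n$ with keeps shows that at most $(8e/\gamma')^{\gamma'n}$ of them have at most $\gamma'n$ edits. Here $\gamma'=32c\alpha^2/\log(1/\alpha)$. For small enough $c$, the count is at most $\exp(\alpha^2n/2048)$, and $\gamma'\le\alpha/16$.

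Fix a script. Let $u_i=0$ if token $i$ is deleted. Otherwise let $u_i$ be the entry of $v$ at the position to which token $i$ moves. Then $u_i=(\pm y_i-s)/2$, where the minus sign occurs for a flip and $s$ depends only on earlier tokens. By (2), $\mathbb E[z_iu_i\mid\text{past}]$ equals $a_i/2$, $-a_i/2$ or $0$ for a kept, flipped or deleted token. These conditional means sum to at least $\frac12\sum_ia_i-\gamma'n$. By the Azuma–Hoeffding inequality,

$$
\sum_iz_iu_i\ \ge\ \frac12\sum_ia_i-\gamma'n-\frac{\alpha n}{16} \tag{3}
$$

except with probability $\exp(-\alpha^2n/512)$.

The true distribution of $z$ has density at most $(3/2)^m\le\exp(\alpha^2n/2048)$, because $\ell\ge2048/\alpha^2$. So in the true experiment, (3) holds for all scripts at once except with probability $\exp(-\alpha^2n/1024)\le e^{-2m}$.

If the potential is at least $\alpha/2$, then (3) gives $\sum_iz_iu_i\ge\alpha n/8$. Cut $u$ into frames $u^f$. At least $\alpha m/16$ of them satisfy $\overline{z^f\circ u^f}\ge\alpha/16$. For $c\le2^{-12}$, at most $\delta'n/b=128c\alpha m\le\alpha m/32$ frames contain more than $b$ insertions and deletions. For every remaining frame, $u^f$ is a view of $v$. ∎

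**Lemma 11.** Except with negligible probability, $z$ has the following property. For every fixed output $v$ of balancing that is correlated with $z$,

$$
\Pr[T(v)\ge X\mid z]\ge 2X/R,
$$

where the probability is over the posterior distribution of the epoch's key.

*Proof.* *The posterior.* Fix $r$, and let $\mathcal F_r$ consist of $z$ and all pairs other than the $r$-th. For $u\in\{\pm1\}^\ell$, define

$$
A(u)=1+\frac\beta R\sum_{r'\ne r}\sigma_{r'}\chi_{S_{r'}}(u),\qquad \theta(u)=\operatorname{artanh}\frac{\beta}{RA(u)},\qquad \Psi(S)=\sum_{f=1}^m\theta(z^f)\chi_S(z^f).
$$

Then $1/2\le A\le3/2$ and $\beta/(2R)\le\theta\le2/R$. Given the key, the frames are independent with density

$$
A+\frac\beta R\sigma_r\chi_{S_r}=\frac{A}{\cosh\theta}\,e^{\theta\sigma_r\chi_{S_r}}.
$$

So given $\mathcal F_r$, the pair $(S_r,\sigma_r)$ has density $e^{\sigma\Psi(S)}/Z$ relative to its prior, where $Z=\mathbb E_S\cosh\Psi(S)\ge1$.

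*The exponent is small.* Given the key, $\Psi(S_r)$ is a sum of $m$ independent terms of magnitude at most $2/R$. With $u$ uniform, each term has mean

$$
\mathbb E_u[A\theta\chi_{S_r}]+\frac\beta R\sigma_r\,\mathbb E_u\theta=O(R^{-2}),
$$

since $A\theta=\beta/R+O(R^{-3})$ and $S_r\ne\emptyset$. The total mean is $O(X^{-6})$. Hoeffding's inequality gives $\Pr[|\Psi(S_r)|>X^{-2}]\le2e^{-X^2/32}$.

Let $\nu_r=\Pr[|\Psi(S_r)|>X^{-2}\mid\mathcal F_r]$. By Markov's inequality and a union bound, except with negligible probability $z$ satisfies

$$
\mathbb E[\nu_r\mid z]\le e^{-X^2/64}\quad\text{for all }r. \tag{4}
$$

*The expected score.* Fix such a $z$ and a correlated $v$, and write $B=B_v$. Lemma 8 and (1) give

$$
\mathbb E_S[B\Psi]=\sum_{f}\sum_{j,\pi}\theta(z^f)K(z^f\circ v^{j,\pi})\ \ge\ \frac{\beta}{2R}\cdot\frac{\alpha m}{32}\Big(\frac\alpha{16}\Big)^{4k}-\mathrm{negl}(\lambda)\ \ge\ X^6 .
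$$

Here each of the polynomially many other terms is at least $-2\pi_0$.

From the posterior, $\mathbb E[\sigma_rB(S_r)\mid\mathcal F_r]=Z^{-1}\mathbb E_S[B\sinh\Psi]$. Where $|\Psi|\le X^{-2}$, we have $|\sinh\Psi-\Psi|\le X^{-6}$ and $\cosh\Psi\le2$. The latter bound also gives $1-\nu_r\le2/Z$. Elsewhere we use $|\sinh\Psi-\Psi|\le\cosh\Psi$, and the prior integral of $Z^{-1}\cosh\Psi$ over that region is $\nu_r$. With Lemma 9 and Cauchy–Schwarz,

$$
\mathbb E[\sigma_rB(S_r)\mid\mathcal F_r]\ \ge\ \frac{1-\nu_r}{2}X^6-X^5-\nu_rX^{21},\qquad
\mathbb E[B(S_r)^2\mid\mathcal F_r]\ \le\ 2X^{22}+\nu_rX^{42}.
$$

Averaging with (4) and summing over $r$ yields

$$
\mathbb E[T(v)\mid z]\ \ge\ X^2/2-2X-o(1)\ \ge\ 2X .
$$

Each summand of $T$ has the form $t-t^2/2\le1/2$, so $T\le R/2$. Thus $2X\le X+(R/2)\Pr[T(v)\ge X\mid z]$. ∎

### B.3 Proof of Theorem 1

Efficiency follows from Section 4.1, Lemma 9 and $X\le\mathrm{poly}(\lambda)$.

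**Undetectability.** The key contains polynomially many independent pairs. Generation uses each pair only through independent samples of $P_{S_r,\sigma_r}$. By Lemma 7 and a hybrid argument, all these samples can be replaced by uniform frames. The responses then have exactly the model's distribution.

**Completeness and robustness.** Let $z$ now denote all the emitted signs. We may assume that the conclusions of Lemmas 10 and 11 hold in every complete epoch. This event depends only on $(z,y)$.

Condition on $(z,y,y')$ with $(y,y')$ admissible. Fix a witnessing interval $I$ and an edit script, and charge each insertion to an adjacent token. Let $J$ be the number of epochs contained in $I$. Since $n\le X^{21}$, we have $J\ge X^{14}\ge8/\alpha$, and $Jn\le|I|\le2Jn$.

The $a_i$ in these epochs sum to at least $\alpha Jn-2n\ge3\alpha Jn/4$. So at least $\alpha J/4$ of the epochs have potential at least $\alpha/2$. At most $\alpha J/16$ receive more than $\gamma'n$ edits, and at most $\alpha J/16$ receive more than $\delta'n$ insertions and deletions. This leaves at least $\alpha J/8\ge R$ epochs.

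For each of them, the edited text is a substring of $y'$ of length at most $2n$. By Lemma 10, its balanced version is correlated with that epoch's signs.

The pair $(y,y')$ depends on the key only through $z$. Under our conditioning, the epoch keys are therefore independent, each with the posterior given its own signs. By Lemma 11, the probability that all these scores are below $X$ is at most $(1-2X/R)^R\le e^{-2X}$, which is negligible.

**Soundness.** For a fixed input, balancing does not depend on the key. Averaging over the signs $\sigma_r$ and using $\cosh t\le e^{t^2/2}$ gives $\mathbb E\,e^{T(v)}\le1$. Each score thus reaches $X$ with probability at most $e^{-X}\le e^{-\log^2\lambda}$. There are polynomially many scores. ∎

## C Proof of the remaining results

### C.1 Proof of Proposition 2

We hide a sparse parity check in a random code, as Christ & Gunn (2024) do. We also simulate dependent noise by adding independent noise, in the spirit of Golowich et al. (2024).

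Let $e_i$ and $f_i$ be independent signs with means $\rho$ and $1/2$, and put $g_i=e_if_i$. Direct calculation gives

$$
\mathbb E[f_i\mid g_i]=u+2tg_i,\qquad u=\frac{2(1-\rho^2)}{4-\rho^2},\qquad t=\frac{3\rho}{2(4-\rho^2)}\le\frac\rho2 .
$$

So $\varphi(f_i)=(f_i-u)/2$ lies in $[-1,1]$, with $\mathbb E[\varphi(f_i)\mid g_i]=tg_i$ and $\mathbb E\,\varphi(f_i)=t\rho/2=:c_\rho$.

Choose a uniform $k$-set $S$. Given $x^0\in\{\pm1\}^N$, draw a fresh $f$. Output $x=x^0\circ f$ with a label of mean $\chi_S(x)\prod_{i\in S}\varphi(f_i)$. If $x^0$ is uniform, then $x$ is independent of $f$, and the output is an example of $\mathsf{LSPN}(N,k,c_\rho^k)$.

By LPN hardness and a hybrid argument, we may replace polynomially many uniform inputs by vectors $a\circ e$ with $a_i=(-1)^{\langle G_i,s\rangle}$. The matrix $G$ is shared, and $s,e$ are fresh each time. Now $x=a\circ g$. Given $G,S,s,g$, the label has mean

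$$
\chi_S(a)\chi_S(g)\cdot t^k\chi_S(g)=t^k\chi_S(a).
$$

The output is therefore a noisy codeword of the matrix $G$ extended by the row $\sum_{i\in S}G_i$. Its noise coordinates are independent, with mean $\rho/2$ in the first $N$ places and $t^k\le\rho$ in the last. This noise distribution does not depend on $S$.

The maps $S\mapsto\sum_{i\in S}G_i$ form a universal hash family. By the leftover hash lemma, the extended matrix is within total variation $\frac12\big(2^d/\binom Nk\big)^{1/2}\le2^{-d/2}$ of uniform. For a uniform matrix, the outputs are LPN vectors with extra independent noise, so they are pseudorandom.

Hence the LSPN examples are pseudorandom. A successful learner would contradict this, because $c_\rho^k\ge1/\mathrm{poly}(\lambda)$ and its answer can be checked on fresh examples. ∎

### C.2 Proof of Corollary 3

Take $\alpha=H^2/2$ in Theorem 1, so that $\gamma=H^{O(1)}$.

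For (A1), take $N=\lceil\lambda^{\varepsilon'}\rceil$, $k=\lceil\log N\rceil$ and $b=1$. Hardness is preserved because $N$ and $\lambda$ are polynomially related. We have $W=N^{O(1)}$, with an exponent depending only on $H$. A small constant $\varepsilon'$ gives the stated bounds.

In the other rows take $k=\lceil\log\lambda/\log(1/\alpha)\rceil$. Then $k\to\infty$ and $\alpha^{-k}\le\lambda/\alpha$. For (A2), take $N=\lambda$ and $b=1$.

For (A3) and (A4), we may replace the target $\delta$ by $\max(\delta,1/\lambda)$, which satisfies the same hypothesis. Put $g=\lceil\delta^{-1/3}\rceil$, $N=gk$ and $b=\lceil k/\log g\rceil$. Then $g=\alpha^{-\omega(1)}$, and

$$
\binom Nk\ge g^k=\lambda^{\omega(1)},\qquad (2N/b)^b\le g^24^k,\qquad \frac{c\alpha^2b}{N}\ge\frac{c\alpha^2}{g\log g}\ge\delta .
$$

This proves the row for (A3).

For (A4), let $d=\lfloor\frac12k\log g\rfloor$. Then $d=\omega(\log\lambda\log\log\lambda)$ and $d=O(\log^2\lambda)$, so $d/\log d=\omega(\log\lambda)$. Thus $\mathsf{LPN}(d,N+1,\rho)$ is hard, and Proposition 2 applies. ∎

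### C.3 Proof of Theorem 4

Use Algorithm 1 with $N=\lambda$, $k=\lceil\log\lambda\rceil$ and $R=m=1$, so that frame $f$ has its own pair $(S_f,\sigma_f)$. Take $\kappa=2\lceil k/2\rceil+2\lceil\sqrt k\rceil$. The event $|S|\le k$ needs at least $\sqrt k$ repeats, so $\pi_0\le(\kappa^2/\ell)^{\sqrt k}$ is negligible. Let $t=\lfloor L/\ell\rfloor$. Accept a string of length $L$, with frames $y^f$, if

$$
\sum_{f\le t}\sigma_f\chi_{S_f}(y^f)>\sqrt t\,\log\lambda .
$$

**Undetectability** follows from Lemma 7 as before.

**Completeness.** Averaged over the key, $z$ is exactly uniform. By (2) and Azuma's inequality, except with negligible probability, potential at least $\alpha$ implies $\frac1t\sum_f\overline{z^f\circ y^f}\ge\alpha-o(1)$.

Given $(z,y)$, the pairs are independent, with densities $1+\beta\sigma\chi_S(z^f)$ relative to the prior. The $f$-th summand then has mean $\beta K(z^f\circ y^f)$. By Lemma 8 and convexity, the sum has mean at least

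$$
\beta t(\alpha-o(1))^\kappa-\mathrm{negl}(\lambda)=t\,\lambda^{-\log(1/\alpha)-o(1)}\ge3\sqrt t\,\log\lambda .
$$

Hoeffding's inequality makes rejection negligible.

**Soundness.** For a fixed string the summands are independent fair signs, and Hoeffding's inequality applies again. ∎

### C.4 Proof of Theorem 5

For a distribution $P$ on $\{\pm1\}^L$, let $P_a$ be the result of keeping each coordinate independently with probability $a$ and otherwise replacing it by a fair sign.

**Lemma 12.** Let $x\sim P$ be emitted by a Markov chain with $M$ states, one sign per transition. Let $\zeta\in(0,1)$, $a\in(0,1/2]$ and $\Lambda=2(L+1)^2M^3/\zeta$, and let $k$ be an integer with $a^{-k}\ge\Lambda^2$. Suppose

$$
|\mathbb E\,\chi_S(x)|\le\zeta(L+1)^{-k}\qquad\text{whenever }1\le|S|\le2k. \tag{5}
$$

Then $P_a$ is within total variation $3\sqrt\zeta$ of uniform.

*Proof.* There are at most $(L+1)^k$ sets of size at most $k$. By (5), the Gram matrix of their characters under $P$ has norm at most $2$. Hence for every event $E$, including events involving the hidden states,

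$$
\sum_{|A|\le k}\mathbb E[\chi_A(x)\mathbf 1_E]^2\le2\Pr[E]. \tag{6}
$$

Let $q_0,\dots,q_L$ be the states visited, and put $\tau=\zeta/((L+1)M)$. Call a pair $(t,q)$ *rare* if $\Pr[q_t=q]<\tau$. Let $G$ be the event that no rare pair is visited, so $\Pr[G^c]\le\zeta$. Define $\phi(S)=\mathbb E[\chi_S(x)\mathbf 1_G]$.

*Low degrees.* By (5), and by (6) for $G^c$,

$$
\sum_{1\le|S|\le k}\phi(S)^2\le2\zeta^2+4\zeta\le6\zeta .
$$

*High degrees.* Let $|S|=w>k$ and $g=\lceil w/k\rceil\le2w/k$. Put $t_0=0$ and $t_g=L$, and for $0<j<g$ let $t_j$ be the $(jk)$-th element of $S$. Each piece $A_j=S\cap(t_{j-1},t_j]$ has size at most $k$.

Let $G_j$ be the event that no rare pair is visited during $[t_{j-1},t_j]$. For $A\subseteq(t_{j-1},t_j]$ define the matrix

$$
F_j(A)_{q,q'}=\mathbb E\big[\chi_A(x)\,\mathbf 1_{G_j}\,\mathbf 1\{q_{t_j}=q'\}\ \big|\ q_{t_{j-1}}=q\big],
$$

with a zero row when $(t_{j-1},q)$ is rare. By the Markov property, $\phi(S)=p^\top F_1(A_1)\cdots F_g(A_g)\mathbf 1$, where $p$ is the initial distribution. Therefore $\phi(S)^2\le M\prod_j\|F_j(A_j)\|_F^2$.

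For fixed cut points, apply (6) to each matrix entry and sum:

$$
\sum_{|A|\le k}\|F_j(A)\|_F^2\ \le\ \sum_{q\text{ not rare}}\ \sum_{q'}\frac{2\Pr[q_{t_{j-1}}=q,\ q_{t_j}=q']}{\Pr[q_{t_{j-1}}=q]^2}\ \le\ \frac{2M}{\tau}.
$$

There are at most $L^{g-1}$ choices of cut points, so

$$
\sum_{|S|=w}\phi(S)^2\le L^{g-1}M(2M/\tau)^g\le\Lambda^g\le a^{-w}.
$$

*Adding noise.* Noise multiplies $\phi(S)$ by $a^{|S|}$, and

$$
\sum_{S\ne\emptyset}a^{2|S|}\phi(S)^2\le6\zeta+\sum_{w>k}a^w\le7\zeta .
$$

By Parseval's identity, the part of $P_a$ that comes from $G$ has density within $L^1$ distance $\sqrt{7\zeta}$ of the constant $\Pr[G]$. The rest has mass at most $\zeta$. The total variation distance is thus at most $\zeta+\frac12\sqrt{7\zeta}\le3\sqrt\zeta$. ∎

*Proof of Theorem 5.* Suppose $HL\le1$. A model with one fair token and all others fixed has entropy rate at least $H$. It has only two responses, so it is accepted with probability at most $0.2$, a contradiction. Hence $HL>1$.

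Set $a=8H$ and $\zeta=10^{-4}$, and take the least $k$ allowed by Lemma 12. Since $\log(1/a)\ge\frac14\log(1/H)$, we have $k=O(1+\log(2LM)/\log(1/H))$. For a given key, let $P$ be the distribution of the watermarked response to the fair-coin model. It is emitted by a chain with $M$ states.

Choose a random model as follows. Put each position in a set $A$ independently with probability $a$, and draw a uniform string $u$. The model outputs a fair coin at positions in $A$ and outputs $u_i$ at every other position $i$. Its entropy rate is $|A|/L$. By the Chernoff bound this is at least $H$ with probability at least $1-e^{-3}>0.95$. So the watermarked response is accepted with probability at least $0.855$.

The noise does not depend on the model. Given the key, this response therefore has distribution exactly $P_a$. A uniform string is accepted with probability at most $0.1$. By Lemma 12, the keys satisfying (5) account for at most $0.03$ of the gap. So (5) fails with probability at least $0.72$ over the key.

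The distinguisher queries the fair-coin model. It estimates all the expectations in (5) to within one third of the bound there, with overall confidence $0.99$. It reports a watermark if some estimate exceeds half the bound in absolute value. This takes time $(L+1)^{O(k)}$ and has advantage at least $0.72\cdot0.99-0.01>1/2$. ∎

### C.5 Proof of Proposition 6

Fix a constant $C$, and cut the response into consecutive windows of length $w=\lceil C\log\lambda\rceil$, the last possibly shorter. The distribution of each window can be estimated in polynomial time. By undetectability, for all but a negligible fraction of keys, every window is within total variation $1/w$ of uniform. Fix such a key.

If $L\le w$, the response can be coupled to equal a uniform string with probability $1-o(1)$.

Suppose $L>w$. By continuity of entropy, a window of length $w'$ has entropy at least $w'-2$. Conditioning on the state at its start costs at most $\log M$ bits, where $M$ is the number of states. Given that state, the window is independent of the earlier windows. By the chain rule, the relative entropy $D$ of the response from uniform satisfies

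$$
D\le(2L/w)(2+\log M)=O(L/C).
$$

Marton's (1986) inequality states that a distribution on $\{\pm1\}^L$ at relative entropy $D$ from uniform can be coupled with a uniform string at expected Hamming distance $O(\sqrt{LD})$. Here this is $O(L/\sqrt C)$.

In both cases the coupled string is uniform given the key, so soundness makes its acceptance negligible. By Markov's inequality, it is within distance $\gamma L$ of the response except with probability $O(1/(\gamma\sqrt C))+o(1)$. Since $C$ is arbitrary, the claim follows. ∎
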